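# A Half-Dimension Condition for Universality of Random Reservoirs without Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper proves that a standard untrained recurrent network remains universal for reservoir computing after all of its neurons have lost fading memory. Sugiura et al. showed that fading memory can in principle be replaced by the neighborhood separation property. However, that property concerns all inputs at all times and is hard to verify for an unstable system. We consider the continuous-time network of $N$ neurons with independent Gaussian couplings of gain $g$, and replace stability by a bound on dimension. Suppose that a Lyapunov-type dimension is at most $\alpha N$ with $\alpha<1/2$. Then, outside an event of exponentially small probability, any fraction of the neurons larger than $2\alpha$ determines the recent input to a prescribed accuracy. Hence, a polynomial readout of a large network approximates any given fading-memory target, uniformly over all inputs and infinite time. The approximation tolerates arbitrary disturbances whose size per neuron is below a level independent of $N$. We prove the dimension condition for $g<3\pi/4\approx2.36$ and show that this constant is best possible for the condition. For $g>1$, no neuron has fading memory.**

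***Index Terms*—Edge of chaos, Lyapunov dimension, random neural network, reservoir computing, universality.**

## I. Introduction

Reservoir computing (RC) approximates an input–output system by driving a fixed dynamical system, the reservoir, and training only a static readout [1], [2]. The reservoir is usually a random network or a physical device. Since neither is designed for the task, a basic question is which given systems are universal, i.e., able to approximate every target by a change of readout alone.

Most answers assume that the reservoir forgets. The results in [2], [3] use filters with fading memory. Those in [4], [5] construct networks whose weights depend on the target, and those in [6], [7] use random networks with a specially structured recurrent matrix. Sugiura et al. [8] showed that forgetting is unnecessary in principle. It suffices that the reservoir has the neighborhood separation property (NSP). They later obtained an abstract universal reservoir with finite-dimensional output [9] and proved that the NSP is also necessary [10].

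Two problems remain. First, to our knowledge, the NSP has not been verified for a standard network without fading memory. The example in [8] is numerical. Second, it is unclear whether separation can survive instability. A bounded unstable system stretches and folds its state space, so different inputs may lead to the same state. Roig et al. [11] argue that this obstructs the NSP, and find that a numerical index of separation collapses when a discrete-time random network becomes unstable. On the other hand, mean-field theory indicates that a chaotic network retains decodable traces of its input [12]. These studies describe typical behavior, whereas a uniform approximation must also hold on exceptional trajectories.

This paper addresses both problems for the random network of Sompolinsky, Crisanti, and Sommers [13], whose mean-field dynamics is chaotic for gains $g>1$. Our contributions are as follows:

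(i) At any gain, a large random network is universal if its dimension, in the sense of Definition 1, is below half the number of neurons by a fixed fraction.

(ii) This condition holds for all $g<3\pi/4$, although no neuron has fading memory when $g>1$.

(iii) One readout works for all inputs, all times, all small disturbances, and, after a waiting time, all initial states.

The threshold of one half is familiar from embedding theorems [14]. There, an observation map is chosen generically after the attractor is fixed. Here, the same random matrix both generates the trajectories and must keep them apart. To remove this dependence, we show that a randomized simulation can track any trajectory using only a bounded number of matrix–vector products. Its probability of success is controlled by the dimension. If two different inputs gave nearly equal outputs, the simulation would find many independent Gaussian vectors close to one hypersurface. Below the threshold, this is too unlikely.

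Section II defines the model and the dimension condition and prepares the tools. Section III proves separation and universality and applies them to the unstable network. Section IV concludes. Proofs of the longer propositions are in the appendices.

*Notation:* The norm $\|\cdot\|$ is Euclidean for vectors and derivative tensors, and is the operator norm for matrices. We write $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_N=\|x\|/\sqrt N$, and $a_+=\max\{a,0\}$. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Constants $c,C>0$ may change from line to line and never depend on $N$. A statement holds *with overwhelming probability* (w.o.p.) if it holds outside an event of probability at most $Ce^{-cN}$.

## II. RC with a Randomly Coupled Network

### A. Reservoir Computing Model

Let $A\subset\mathbb R^n$ be compact and $g>0$. We consider

$$\dot x(t)=-x(t)+gW\varphi(x(t))+Bu(t)+\xi(t),\tag{1}$$

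where $x(t)\in\mathbb R^N$ is the state, $u(t)\in A$ is the input, and $\xi$ is a measurable disturbance, possibly zero. The function $\varphi$ acts componentwise, and the output of neuron $i$ is $\varphi(x_i)$. We fix $g$, $A$, and $\varphi$ as $N$ grows, and assume the following throughout.

**Assumption 1.**

(i) *The entries of $G=[\sqrt N\,W,\ B]\in\mathbb R^{N\times(N+n)}$ are independent standard normal variables.*

(ii) *The function $\varphi:\mathbb R\to[-1,1]$ has a bounded holomorphic extension to a strip around $\mathbb R$. Moreover, $\varphi(0)=0$ and $|\varphi'|\le\varphi'(0)=1$ on $\mathbb R$.*

Examples are $\tanh$ and $\sin$. An input scaling can be absorbed into $A$, and a Gaussian bias is a constant input coordinate. It is standard [15] that w.o.p.

$$\|G\|\le3\sqrt N.\tag{2}$$

Let $G_i$ be the $i$th row of $G$. Under (2), we have $\|W\|\le3$ and

$$\frac1N\sum_i|\langle G_i,w\rangle|\le\|Gw\|_N\le3\|w\|.\tag{3}$$

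### B. Previous Work

We use the targets of [8]. Fix $K\ge0$, and let $U$ be the set of $K$-Lipschitz maps from $[0,\infty)$ to $A$. Let $\mathcal V$ be the set of $K$-Lipschitz maps $v:[-\ell,0]\cap\mathbb R\to A$ with length $\ell\in[0,\infty]$. Convergence in $\mathcal V$ means convergence of the lengths, together with uniform convergence on bounded parts of the common domains. By [8, Proposition 5], $\mathcal V$ is a compact metric space.

For $u\in U$, define $u_t\in\mathcal V$ by $u_t(s)=u(t+s)$ for $-t\le s\le0$. The target class $\mathbb F^*$ consists of the operators $F^*u(t)=f(u_t)$ with $f:\mathcal V\to\mathbb R$ continuous. By [8, Propositions 6–8], these are the causal operators that are continuous in the input, equicontinuous in time, and have fading memory. Here, $F$ has *fading memory* if for every $\varepsilon>0$ there are $\delta,T>0$ such that, for all $u,u'\in U$ and $t,t'\ge T$,

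$$\max_{-T\le s\le0}\|u(t+s)-u'(t'+s)\|<\delta\ \Rightarrow\ |Fu(t)-Fu'(t')|<\varepsilon.\tag{4}$$

A set of causal operators is *universal* if every target is a uniform limit, over $u\in U$ and $t\ge0$, of polynomials in its members. It has the *NSP* if any two distinct points of $\mathcal V$ have neighborhoods whose finite-length elements are mapped, by some finite tuple of members, to sets with disjoint closures.

**Theorem 1** ([8]). *A set of bounded causal operators with the NSP is universal.*

If $K>0$ and $A$ contains a segment, no single network (1) is exactly universal. Indeed, the continuous map $u\mapsto x(1)$ cannot be injective on an $(N+1)$-dimensional ball of inputs. Thus, $N$ must grow with the required accuracy.

### C. Dimension Condition

Let $R=(g^2+\max_{a\in A}\|a\|^2)^{1/2}$.

**Definition 1.** *Let $\alpha,\tau>0$ and $0<\lambda<1$. The network satisfies the dimension condition with parameters $(\alpha,\lambda,\tau)$ if every solution with $\xi=0$, a measurable input in $A$, and $\|x(0)\|_N\le3R$ satisfies*

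$$\frac1\lambda\sum_{i=1}^N(\chi_i+\lambda)_+\le\alpha N,\qquad \chi_i=\frac1\tau\log s_i\!\left(\frac{\partial x(\tau)}{\partial x(0)}\right).\tag{5}$$

The $\chi_i$ are finite-time Lyapunov exponents. The infimum of the left-hand side over all $\lambda>0$ is their Kaplan–Yorke dimension. Unlike contraction, (5) allows the number of positive exponents to be proportional to $N$. The dimension along typical trajectories was computed numerically in [16], but we need a bound along all trajectories.

**Proposition 1.**

(i) *If $\alpha>2g/(3\pi)$, there are $\lambda,\tau$ for which the dimension condition holds w.o.p.*

(ii) *If $g>3\pi/4$ and $0\in A$, then for any fixed parameters with $\alpha\le1/2$, the condition fails with probability tending to one.*

(iii) *Let $\varphi=\tanh$ and $A=A_0+\rho a$, where $A_0$ is compact and $\|a\|=1$. For any $g,\alpha>0$ and all sufficiently large $\rho$, there are $\lambda,\tau$ for which the condition holds w.o.p.*

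The proof is given in Appendix A. From now on, we fix $(\alpha,\lambda,\tau)$ and call $G$ *regular* if it satisfies (2) and the dimension condition.

### D. Runs and Probes

A *$\delta$-run* of length $\ell\ge0$ is a solution of (1) on $[0,\ell]$, with a measurable input in $A$, such that

$$\sup_t\|\xi(t)\|_N\le\delta,\qquad\|x(0)\|_N\le\delta\max\{1,e^{\ell-1/\delta}\}.\tag{6}$$

This admits the zero initial state for every $\ell$, and any initial state for large $\ell$. Decreasing $\delta$ shrinks the class of $\delta$-runs.

We shift each run so that it ends at time $0$, and set $x=0$ and $u=0$ before time $-\ell$. Define

$$\mathcal Lw(t)=\int_0^\infty e^{-s}w(t-s)\,ds,\qquad z=\left(\frac{g\varphi(x)}{\sqrt N},\,u\right),\qquad y=\mathcal Lz.\tag{7}$$

Then $\|z\|,\|y\|\le R$, and $y$ is $2R$-Lipschitz. Since (1) reads $\dot x=-x+Gz+\xi$, variation of constants gives

$$\|x(t)-Gy(t)\|_N\le2\delta\qquad(-1/\delta\le t\le0).\tag{8}$$

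**Definition 2.** *A $q$-probe is a sequence of queries $w_1,\dots,w_q\in\mathbb R^{N+n}$ in which $w_j$ is a measurable function of $Gw_1,\dots,Gw_{j-1}$ and of a random element $\omega$ independent of $G$.*

The next proposition is the usual Gaussian conditioning argument, as used in [17].

**Proposition 2.** *For a $q$-probe with $q\le N$, there is a random $(N+n)\times q$ matrix $O$ with orthonormal columns such that its range contains all queries and $GO$ has independent standard normal entries.*

*Proof of Proposition 2.* Apply the Gram–Schmidt process to obtain columns $o_1,\dots,o_q$. If a query lies in the current span, use instead the first coordinate vector outside that span. Then $o_j$ is determined by $\omega,Go_1,\dots,Go_{j-1}$. By induction and rotation invariance, conditionally on these variables, $G$ is standard Gaussian on the orthogonal complement of $o_1,\dots,o_{j-1}$. Hence $Go_j$ is conditionally standard normal. □

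The following proposition says that one probe can find any run, at a cost governed by the dimension.

**Proposition 3.** *Let $\alpha'>\alpha$. There is a constant $C$ with the following property. For every sufficiently small $r>0$, there are $q,\delta,c_r>0$ independent of $N$ and a $q$-probe, with span $E$, such that for every regular $G$ and every $\delta$-run,*

$$\mathbb P_\omega\left(\operatorname{dist}(y(t),E)\le Cre^{\lambda|t|}\text{ for all }t\le0\right)\ge c_r\,(r^{\alpha'}/C)^N.\tag{9}$$

The proof, given in Appendix B, is a randomized form of the covering argument of Douady and Oesterlé [18].

### E. Ridge Integrals

To compare two runs, we use two copies of $(-\infty,0]$. An *admissible path* is a pair $Y=(y,y')$ of $2R$-Lipschitz maps from $(-\infty,0]$ to a Euclidean ball of radius $R$ centered at zero. We regard it as one function on the two copies. For $k\ge0$, let $\mu_k$ be the signed measure defined by

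$$\int Y\,d\mu_k=\mathcal L^k(y-y')(0).$$

It consists of point masses $\pm1$ at $0$ if $k=0$, and has densities $\pm|t|^{k-1}e^{t}/(k-1)!$ otherwise. Its total variation is $2$, and $\int e^{\lambda|t|}d|\mu_k|<\infty$. For fixed $k$, define

$$H_Y(\gamma)=\int\varphi(\langle\gamma,Y\rangle)\,d\mu_k.\tag{10}$$

All derivatives of $\varphi$ are bounded on $\mathbb R$, and

$$D^jH_Y(\gamma)=\int\varphi^{(j)}(\langle\gamma,Y\rangle)\,Y^{\otimes j}\,d\mu_k.\tag{11}$$

**Proposition 4.** *Let $Y$ be a deterministic admissible path in $\mathbb R^q$, and let $\gamma\in\mathbb R^q$ be standard normal. For $j\ge0$ and $r,\rho>0$,*

$$\mathbb P\left(\|D^jH_Y(\gamma)\|\le r,\ \|D^{j+1}H_Y(\gamma)\|\ge\rho\right)\le C_j\,r/\rho^2,\tag{12}$$

*where $C_j$ does not depend on $q$ or $Y$.*

*Proof of Proposition 4.* Let $T=D^jH_Y$, $\psi=(r^2+\|T\|^2)^{1/2}$, and $\mathcal N=\sum_a(\partial_a^2-\gamma_a\partial_a)$. Differentiation and the Cauchy–Schwarz inequality give

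$$\mathcal N\psi\ge-\|\mathcal NT\|+r^2\|DT\|^2/\psi^3.$$

Gaussian integration by parts gives $\mathbb E\,\mathcal N\psi=0$. From (11),

$$\mathbb E\|\mathcal NT\|\le2R^j\left(R^2\|\varphi^{(j+2)}\|_\infty+R\|\varphi^{(j+1)}\|_\infty\right).$$

Thus, $r^2\|DT\|^2/\psi^3$ has bounded expectation. It is at least $\rho^2/(2^{3/2}r)$ on the event in (12), so Markov's inequality applies. □

The next proposition shows that $H_Y$ cannot vanish to high order at many rows of $G$.

**Proposition 5.** *For $k\ge0$ and $\varepsilon,\eta>0$, there are $j_0\ge1$ and $\kappa>0$, independent of $N$, with the following property. Suppose that (2) holds and that $Y$ is an admissible path in $\mathbb R^{N+n}$ with $\|\int Y\,d\mu_k\|\ge\varepsilon$. Then all but $2\eta N$ rows satisfy*

$$\max_{0\le j\le j_0}\|D^jH_Y(G_i)\|\ge\kappa.\tag{13}$$

The proof is given in Appendix C. The statement is deterministic, so $Y$ may depend on $G$.

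## III. Universality beyond the Loss of Fading Memory

### A. Separation Theorem

For two runs, possibly of different lengths, let

$$\Delta_k=\mathcal L^k(z-z')(0),\qquad\Phi_{k,i}=\mathcal L^k\big(\varphi(x_i)-\varphi(x_i')\big)(0).$$

The first $N$ coordinates of $\Delta_k$ are $g\Phi_{k,i}/\sqrt N$. Its last $n$ coordinates are $\mathcal L^k(u-u')(0)$, which measure the difference between the past inputs.

**Theorem 2.** *Let $2\alpha<\beta<1$, $k\ge1$, and $\varepsilon>0$. There is $\delta>0$, independent of $N$, such that the following holds w.o.p. If $G$ is regular, any two $\delta$-runs with $\|\Delta_k\|\ge\varepsilon$ satisfy*

$$\#\{i:\ |\varphi(x_i(0))-\varphi(x_i'(0))|\le\delta\}<\beta N.\tag{14}$$

*Proof of Theorem 2.* We use the following lemma.

**Lemma 1.** *For $k\ge0$ and $\varepsilon>0$, there is $\delta>0$ such that the following holds w.o.p. If $G$ is regular, any two $\delta$-runs with $\|\Delta_{k+1}\|\ge\varepsilon$ have $|\Phi_{k,i}|\le\delta$ for fewer than $\beta N$ indices.*

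*Proof of Lemma 1.* Choose $\alpha'>\alpha$ and $0<\eta<\beta/5$ so that $\beta'=\beta-5\eta$ satisfies

$$(1-2\eta)\beta'>2\alpha'.\tag{15}$$

Take $j_0$ and $\kappa$ from Proposition 5. For a pair of runs, put $Y=(y,y')$, so that $\int Y\,d\mu_k=\Delta_{k+1}$. Call row $i$ *$r$-critical* if, for some $0\le j<j_0$,

$$\|D^jH_Y(G_i)\|\le r,\qquad\|D^{j+1}H_Y(G_i)\|\ge r^\eta.$$

First, we prove the following claim. For every sufficiently small $r$, there is $\delta_r>0$ such that w.o.p., if $G$ is regular, every pair of $\delta_r$-runs has fewer than $(\beta'+\eta)N$ rows that are $r$-critical. In proving this, $C$ and $C_1$ do not depend on $r$.

Take $q$, $\delta_r$, $c_r$, and the probe from Proposition 3. Two independent copies form a $2q$-probe. We may assume $N\ge2q$ and let $O$ be its matrix from Proposition 2. By the Arzelà–Ascoli theorem, the set of admissible paths in $\mathbb R^{2q}$ contains a finite $r$-net $\mathcal Y$ for the norm of $L^1(|\mu_k|)$. This net is deterministic and independent of $N$.

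Let $\mathcal E$ be the event that, for some $a\in\mathcal Y$, at least $\beta'N$ rows $\gamma$ of $GO$ satisfy

$$\exists j<j_0:\quad\|D^jH_a(\gamma)\|\le(1+C_1)r,\quad\|D^{j+1}H_a(\gamma)\|\ge r^\eta/2,$$

where $C_1$ is chosen below. Propositions 2 and 4 and a union bound give

$$\mathbb P(\mathcal E)\le|\mathcal Y|\,2^N(Cr^{1-2\eta})^{\beta'N}.\tag{16}$$

Now fix a regular $G$ and a pair of runs violating the claim. With probability at least $c_r^2(r^{\alpha'}/C)^{2N}$, the two probes find the respective runs in the sense of (9). In that case, $\int\|Y-OO^\top Y\|\,d|\mu_k|\le Cr$. Since $O^\top Y$ is admissible, some $a\in\mathcal Y$ satisfies $\int\|Y-Oa\|\,d|\mu_k|\le Cr$. For $j\le j_0$, (11) gives

$$\|D^jH_Y(G_i)-D^jH_{Oa}(G_i)\|\le C\int\big(|\langle G_i,Y-Oa\rangle|+\|Y-Oa\|\big)\,d|\mu_k|.$$

By (3), the right-hand side has average at most $Cr$ over $i$. Choose $C_1$ so that it is at most $C_1r$ for all but $\eta N$ rows. Because $O$ is an isometry,

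$$\|D^jH_{Oa}(G_i)\|=\|D^jH_a(O^\top G_i)\|.$$

Therefore, $\mathcal E$ occurs provided that $C_1r\le r^\eta/2$.

Hence every regular $G$ violating the claim satisfies $\mathbb P(\mathcal E\mid G)\ge c_r^2(r^{\alpha'}/C)^{2N}$. By (16) and Markov's inequality, the set of $G$ satisfying this inequality has probability at most

$$c_r^{-2}|\mathcal Y|\left(Cr^{(1-2\eta)\beta'-2\alpha'}\right)^N.$$

By (15), this is exponentially small when $r$ is small. The claim follows.

Next, we choose a scale at which many rows are critical. Take an integer $L\ge(j_0+1)/\eta$ and a sufficiently small $\rho_0<\min\{1,\kappa\}$. Put $\rho_l=\rho_{l-1}^{1/\eta}$ for $1\le l\le L$. The claim holds w.o.p. at all $L$ scales simultaneously. Let $\delta\le\min_l\delta_{\rho_l}$.

Suppose that two $\delta$-runs have $\|\Delta_{k+1}\|\ge\varepsilon$, and that $|\Phi_{k,i}|\le\delta$ for at least $\beta N$ indices. From (8),

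$$\frac1N\sum_i|H_Y(G_i)-\Phi_{k,i}|\le4\delta+2|\mu_k|(\{t<-1/\delta\}),$$

which tends to zero with $\delta$. Thus, for small $\delta$, at least $(\beta-\eta)N$ rows satisfy $|H_Y(G_i)|\le\rho_L$. At least $(\beta-3\eta)N$ of them also satisfy (13).

Consider the $(j_0+1)N$ numbers $\|D^jH_Y(G_i)\|$ with $j\le j_0$. One of the $L$ disjoint intervals $(\rho_l,\rho_{l-1})$ contains at most $\eta N$ of them. Discard the corresponding rows. For each remaining row, the sequence $j\mapsto\|D^jH_Y(G_i)\|$ starts at or below $\rho_l$, later exceeds $\rho_{l-1}=\rho_l^\eta$, and avoids the interval between them. Hence at least $(\beta-4\eta)N=(\beta'+\eta)N$ rows are $\rho_l$-critical, contradicting the claim. □

Theorem 2 for $k=1$ is Lemma 1 for $k=0$. Suppose that it holds for $k$ and every $\varepsilon$. If $\|\Delta_{k+1}\|\ge\varepsilon$, Lemma 1, with its constant $\delta_1$, gives

$$\|\Delta_k\|\ge g\delta_1\sqrt{1-\beta}.$$

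Apply the induction hypothesis with this lower bound, and take the smaller of the two values of $\delta$. This proves Theorem 2. □

### B. Universality

For $S\subset\{1,\dots,N\}$, write $x_S=(x_i)_{i\in S}$. Targets in $\mathbb F^*$ may depend on the elapsed time, whereas (1) can remain at rest. We therefore also give the readout the clock signal $e^{-t}$, which carries no information about the input. Our main theorem is as follows.

**Theorem 3.** *Let $2\alpha<\beta<1$, $F^*\in\mathbb F^*$, and $\varepsilon>0$. There is $\delta>0$, independent of $N$, such that the following holds w.o.p. If the network satisfies the dimension condition, then for every $S$ with $|S|\ge\beta N$ there is a polynomial $p$ satisfying*

$$\left|F^*u(t)-p\big(e^{-t},\,\varphi(x_S(t))+\sigma\big)\right|<\varepsilon\tag{17}$$

*for all $u\in U$, all $t\ge0$, all solutions of (1) satisfying (6) with $\ell=t$, and all measurement errors $\sigma$ with $\|\sigma\|_\infty\le\delta$.*

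*Proof of Theorem 3.* Write $F^*u(t)=f(u_t)$. For $v\in\mathcal V$ of length $\ell$, extended by zero, put $m_0(v)=e^{-\ell}$ and $m_k(v)=\mathcal L^kv(0)$ for $k\ge1$. These functions are continuous on $\mathcal V$. Up to sign, $m_1(v),m_2(v),\dots$ are the Taylor coefficients at $1$ of the Laplace transform of $v(-\cdot)$. Hence the $m_k$ separate points. By compactness, there are $k_0\ge1$ and $\varepsilon_0\in(0,1)$ such that

$$\max_{0\le k\le k_0}\|m_k(v)-m_k(v')\|<\varepsilon_0\ \Rightarrow\ |f(v)-f(v')|<\varepsilon/2.\tag{18}$$

Choose $3\delta$ smaller than $\varepsilon_0$ and smaller than the constants given by Theorem 2 for $\varepsilon_0$ and $1\le k\le k_0$. Work on the event where (2) and these $k_0$ conclusions hold.

Call any argument $o$ of $p$ allowed in (17) an observation. If two observations satisfy $\|o-o'\|_\infty\le\delta$, the true outputs differ by at most $3\delta$ on $S$. Theorem 2 then gives $\|\Delta_k\|<\varepsilon_0$ for $1\le k\le k_0$, and the clocks differ by less than $\varepsilon_0$. By (18), the target values differ by less than $\varepsilon/2$. Define

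$$h(o)=\inf\left\{F^*u'(t')+\frac{2\|f\|_\infty}{\delta}\|o-o'\|_\infty\right\},$$

where the infimum runs over all observations $o'$ and all inputs and times producing them. The function $h$ is Lipschitz, and every observation satisfies

$$F^*u(t)-\varepsilon/2\le h(o)\le F^*u(t).$$

By the Weierstrass theorem, some polynomial is within $\varepsilon/4$ of $h$ on $[-2,2]^{1+|S|}$. This proves (17). □

The constant $\delta$ and the exceptional event depend on the target only through (18). Thus, one network serves all targets with a common modulus of continuity.

### C. Example

We now apply Theorem 3 in the unstable regime. The following proposition shows that its conclusion cannot be attributed to a subset of neurons that forget.

**Proposition 6.** *Suppose that $g>1$, $K>0$, and $A$ contains a segment from $0$ to some $a\ne0$. Let $x(0)=0$ and $\xi=0$. With probability tending to one, none of the $N$ operators $u\mapsto\varphi(x_i)$ has fading memory.*

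The proof is given in Appendix D.

**Theorem 4.** *Let $0<g<3\pi/4$.*

(i) *For $4g/(3\pi)<\beta<1$, the approximation in Theorem 3 holds w.o.p. with no further hypothesis on the network.*

(ii) *Draw one network of each size, with $x(0)=0$ and $\xi=0$. Almost surely, the clock together with the neurons of any infinite subfamily of these networks is a universal reservoir and has the NSP.*

(iii) *Under the hypotheses of Proposition 6, almost surely there is such a subfamily in which no neuron has fading memory.*

*Proof of Theorem 4.* For (i), choose $2g/(3\pi)<\alpha<\beta/2$ and combine Proposition 1(i) with Theorem 3.

For (ii), apply (i) and the Borel–Cantelli lemma to a countable dense set of continuous functions on $\mathcal V$ and to rational $\varepsilon$. Each target is then approximated by every sufficiently large network. For distinct $v,v'\in\mathcal V$, approximate within $1/4$ a function with $f(v)=0$ and $f(v')=1$. The readout is at most $1/3$ on the image of a small neighborhood of $v$, and at least $2/3$ on that of $v'$. This gives the NSP.

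For (iii), events whose probabilities tend to one occur infinitely often almost surely. □

For example, take $\varphi=\tanh$, $A=[-1,1]$, $K>0$, and $g=1.5$. With probability tending to one, no neuron has fading memory. Nevertheless, any 64% of the neurons suffice to approximate a given target for every input and at every time.

## IV. Conclusion

For the Gaussian recurrent network, we have replaced fading memory by a condition on dimension and proved that condition for $g<3\pi/4$. The resulting approximation is uniform over inputs and infinite time and tolerates disturbances at a level independent of the network size. Therefore, the loss of fading memory at $g>1$ does not end universality.

The proof gives no useful bound on the network size or on the degree of the readout, and it does not cover linear readouts. The constant $3\pi/4$ is sharp for the dimension condition. Whether uniform universality itself fails at some larger gain remains open.

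## Appendix A: Proof of Proposition 1

We use the singular value inequalities of Weyl and Horn [19, Section 3.3]. We also use the circular law [20]: the empirical eigenvalue distribution of $W$ converges in probability to the uniform distribution on the unit disk.

*Proof of (i).* We have $\partial x(\tau)/\partial x(0)=e^{-\tau}M$, where $M$ is the transition matrix on $[0,\tau]$ of $\dot w=gWD(t)w$ and $D=\operatorname{diag}\varphi'(x)$. Put $\Theta(M)=N^{-1}\log\det(I+MM^*)$. Then

$$\sum_i(\chi_i+\lambda)_+\le\sum_i(\chi_i+1)_+\le\frac{N\Theta(M)}{2\tau}.$$

We show that, for each $\tau\ge2$, w.o.p. every measurable real diagonal $D$ with $\|D(t)\|\le1$ satisfies

$$\Theta(M)\le\frac{4g\tau}{3\pi}+C_g\log\tau,\tag{19}$$

where $C_g$ depends only on $g$. Taking $\tau$ large and $\lambda$ close to $1$ then proves (i).

First, we reduce (19) to an expectation for fixed $D$. Divide $[0,\tau]$ into $L$ intervals of length $h$, and let $D_l$ be the average of $D$ on the $l$th interval. Put

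$$M_L=(I+hgWD_L)\cdots(I+hgWD_1).$$

If $\|W\|\le3$, then $\|M-M_L\|\le C/L$, with $C$ depending on $g$ and $\tau$. Since $s\mapsto\log(1+s^2)$ is 1-Lipschitz,

$$|\Theta(M)-\Theta(M')|\le\|M-M'\|_F/\sqrt N\le\|M-M'\|.$$

Thus, replacing $M$ by $M_L$ costs at most $1$ for a large fixed $L$. Restricting $(D_l)$ to a grid of $e^{CN}$ points costs at most another $1$.

Let $\tilde\Theta$ be $\Theta(M_L)$ evaluated at the Frobenius projection of $W$ onto the convex set $\{\|W\|\le3\}$. It is bounded and is a $(C/N)$-Lipschitz function of $\sqrt NW$. Gaussian concentration [15] gives $\mathbb P(\tilde\Theta>\mathbb E\tilde\Theta+1)\le e^{-cN^2}$, which permits a union bound over the grid.

Replacing $W$ by a circular complex Gaussian matrix with $\mathbb E|W_{ij}|^2=1/N$ changes $\mathbb E\tilde\Theta$ by $o(1)$, uniformly in $(D_l)$. Indeed, by polynomial approximation and the Gaussian tail of $\|W\|$, it suffices to compare expected normalized traces of words in $W$, $W^*$, and the $D_l$. Words with an odd number of random factors have mean zero. For $2k$ factors, expand the trace over closed walks. Walks with at most $k$ vertices contribute $O(1/N)$. Every other contributing walk traverses a tree once in each direction, and has the same expectation in both ensembles. By Jensen's inequality, it remains to bound $N^{-1}\log\mathbb E\det(I+M_LM_L^*)$ for complex $W$.

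Next, we compute this expectation. Let $V\in\mathbb R^{L\times L}$ have entries $h$ strictly below the diagonal and zeros elsewhere. Let $b=\sqrt h\,(1,\dots,1)^\top$, and put

$$P=\begin{pmatrix}1&b^\top\\ b&V\end{pmatrix},\quad E=\operatorname{diag}(1,0,\dots,0),\quad\mathcal H=\operatorname{diag}(0,gWD_1,\dots,gWD_L).$$

When combined with $\mathcal H$, the matrices $P$ and $E$ stand for their Kronecker products with $I_N$. The matrix $\mathcal HP$ is nilpotent, and expanding the inverse shows that the upper-left block of $P(I-\mathcal HP)^{-1}$ is $M_L$. Taking a Schur complement therefore gives

$$\det(I+M_LM_L^*)=\det\left[I-\begin{pmatrix}\mathcal H&E\\-E&\mathcal H^*\end{pmatrix}\begin{pmatrix}P&0\\0&P^\top\end{pmatrix}\right].\tag{20}$$

Let $Q$ be an $L\times L$ matrix of independent circular complex Gaussian entries of variance $1/N$. For deterministic $T_0,T_1,T_2$, the expectation of $\det(T_0+T_1ZT_2)$ is the same for the two choices

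$$Z=\begin{pmatrix}I_L\otimes W&0\\0&I_L\otimes W^*\end{pmatrix},\qquad Z=\begin{pmatrix}0&Q\otimes I_N\\-Q^*\otimes I_N&0\end{pmatrix}.\tag{21}$$

This is the standard fermionic duality for Gaussian matrices (cf. [21]). To verify it, write the determinant as the Berezin integral of $\exp(\bar\theta^\top(T_0+T_1ZT_2)\theta)$. Denote the two halves of $\bar\theta^\top T_1$ by $\mathsf a,\mathsf c$, and those of $T_2\theta$ by $\mathsf b,\mathsf d$. Their entries anticommute. Averaging the factor that contains $Z$ gives, respectively,

$$\exp\Big(\frac1N\sum_{i,j,l,m}\mathsf a_{li}\mathsf b_{lj}\mathsf c_{mj}\mathsf d_{mi}\Big),\qquad\exp\Big(-\frac1N\sum_{i,j,l,m}\mathsf a_{li}\mathsf d_{mi}\mathsf c_{mj}\mathsf b_{lj}\Big),$$

and these are equal.

After applying (21) to (20), the determinant factors over the neurons:

$$\mathbb E\det(I+M_LM_L^*)=\mathbb E\prod_{i=1}^N\det\left(I+\Lambda_iX^*\Lambda_i\,PXP^\top\right),\tag{22}$$

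where $X=\operatorname{diag}(1,gQ)$ and $\Lambda_i=\operatorname{diag}(1,(D_1)_{ii},\dots,(D_L)_{ii})$.

Finally, we estimate (22). Since $\|\Lambda_i\|\le1$, the inequalities of Weyl and Horn bound the modulus of each factor by

$$\Gamma(Q)=\prod_j\left(1+s_j(P)^2s_j(X)^2\right).$$

Let $\psi(a)=\sup_{s\ge0}\{\log(1+as)-s\}$. This function is nondecreasing, vanishes on $[0,1]$, and equals $\log a-1+1/a$ for $a\ge1$. Because $\sum_js_j(X)^2=1+g^2\|Q\|_F^2$,

$$\log\Gamma(Q)-\|Q\|_F^2\le g^{-2}+\sum_j\psi\left(g^2s_j(P)^2\right).\tag{23}$$

The density of $Q$ is $(N/\pi)^{L^2}e^{-N\|Q\|_F^2}$, and $\Gamma$ has polynomial growth. Hence $N^{-1}$ times the logarithm of (22) is at most the right-hand side of (23) plus $o(1)$, uniformly in $(D_l)$.

We have $\|P\|\le3\tau$. Also $s_{j+2}(P)\le s_j(V)$, because $P-\operatorname{diag}(0,V)$ has rank two. The nonzero singular values of $V$ are

$$s_j(V)=\frac{h}{2\sin\frac{(2j-1)\pi}{4L-2}}\ \longrightarrow\ \frac{\tau}{(j-1/2)\pi}\qquad(L\to\infty).$$

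For large $L$, it follows that $s_j(V)\le\tau/((j-1)\pi)$ for $2\le j\le g\tau+2$, and $gs_j(V)<1$ for all later $j$. Therefore,

$$\sum_j\psi(g^2s_j(P)^2)\le3\psi(9g^2\tau^2)+\frac{g\tau}{\pi}\int_0^1(-2\log s-1+s^2)\,ds.$$

The integral equals $4/3$, which proves (19).

*Proof of (ii).* Consider the solution $x=0$, $u=0$, and let $\nu_i$ be the eigenvalues of $W$. Weyl's inequality gives

$$\sum_i(\chi_i+\lambda)_+\ge\sum_i(g\operatorname{Re}\nu_i-1+\lambda)_+.$$

Under the circular law, the right half-disk has mass $1/2$, and the integral of the real part over it is $2/(3\pi)$. Thus, in probability, the last sum is at least $N(2g/(3\pi)-1/2+\lambda/2-o(1))$. This exceeds $\lambda N/2$ for large $N$.

*Proof of (iii).* Under (2), variation of constants gives $\|x(t)-\rho Ba\|_N\le C$ for $t\ge\log\rho$, with $C$ independent of $\rho\ge1$. If $|x_i|\le\sqrt\rho$, then either $|(Ba)_i|\le2/\sqrt\rho$ or $|x_i-\rho(Ba)_i|\ge\sqrt\rho$. The first alternative holds w.o.p. for at most $2N/\sqrt\rho$ indices, and the second for at most $CN/\rho$. Hence $\operatorname{tr}D(t)\le CN/\sqrt\rho$ for $t\ge\log\rho$.

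Under $\dot w=gWDw$, the logarithmic growth rate of a volume of any dimension is $g\operatorname{tr}(\Pi WD)\le3g\operatorname{tr}D$, where $\Pi$ is an orthogonal projection. Consequently,

$$\sum_i(\chi_i+1)_+\le3gN\left(\frac{\log\rho}{\tau}+\frac C{\sqrt\rho}\right).$$

Take $\lambda=1/2$, then $\rho$ large, and then $\tau$ large. □

## Appendix B: Proof of Proposition 3

For $\xi=0$, the ball $\|x\|_N\le3R$ is forward invariant. Moreover, $\prod_i\max\{1,s_i(M)\}=\max_k\|\wedge^kM\|$ is submultiplicative. Hence (5) also holds for integer multiples of $\tau$, and we may assume

$$(\alpha'-\alpha)\lambda\tau\ge6.$$

Let $r_0\in(0,1)$ be a constant chosen below, and let $r<r_0$. Put $r_j=r_0e^{-j\lambda\tau}$, and let $m$ be the first index with $r_m\le r$. Set $T=m\tau$ and $t_j=j\tau-T$. We take $\delta\le\min\{r,1/T\}$.

First, we describe the probe. Call a run *long* if $\ell\ge T$, and *short* otherwise. For each type, the possible functions $\mathcal Lu$ on $[-T,0]$ form a bounded, uniformly Lipschitz family independent of $N$. Choose a finite $\delta$-net within each family. The probe guesses the type and a net element $a$ at random. With probability at least some $c_r>0$, the type is correct and $\sup\|a-\mathcal Lu\|\le\delta$. Assume that this happens.

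Put $v=gW\mathcal L\varphi(x)$, so that $\|v\|_N\le3g$, and define

$$f(t,w)=-w+gW\varphi(w+Ba(t)).$$

By (3) and (8), on $[-T,0]$ we have

$$\|x-v-Ba\|_N\le5\delta,\qquad\|\dot v-f(t,v)\|_N\le15g\delta.\tag{24}$$

The probe queries the last $n$ coordinate vectors, which reveals $B$. It then integrates $\dot w=f(t,w)$ by Euler's method, on a grid containing all $t_j$. Each step needs one query, namely $(g\varphi(w+Ba(t))/\sqrt N,\,0)$.

The field $f$ is Lipschitz in $(t,w)$ for $\|\cdot\|_N$, uniformly in $N$. By Gronwall's inequality, we can choose $\delta$ and a step size at most $r$, both independent of $N$, with the following property. Starting at any $t_j$, both $v$ and any Euler polygon starting in $\|w\|_N\le3g+1$ stay within $r_m/4$ of the exact solution with the same starting point. The number of queries is then independent of $N$.

For a short run, $v(-T)=0$. The probe starts at zero and tracks $v$ within $r_m/2$.

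For a long run, the probe starts at a uniformly chosen point of an $r_0$-net of the ball $\|w\|_N\le3g$. Its initial error is at most $r_0$ with probability at least $(1+6g/r_0)^{-N}$. At each time $t_j$ with $j<m$, it perturbs its state by adding $r_j$ times a fresh standard normal vector.

Next, we prove the following claim. Suppose that the error before the perturbation at $t_j$ is at most $r_j$. Then, with conditional probability at least $e^{-\alpha'\lambda\tau N}$, the error is at most $r_j$ just after the perturbation and at most $r_{j+1}$ on arrival at $t_{j+1}$.

Let $\Psi(t,\zeta)$ be the exact solution starting from $v(t_j)+\zeta$. Put $J(t)=\partial_\zeta\Psi(t,0)$ and $J=J(t_{j+1})$. The function $\Psi(t,0)+Ba(t)$ solves (1) with $\xi=0$ and input $\dot a+a\in A$. By (3), its initial norm is at most $3R$. Hence (5) applies, and $\Sigma=(I+e^{2\lambda\tau}J^\top J)^{-1}$ satisfies

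$$(\det\Sigma)^{1/2}\ge2^{-N/2}e^{-\alpha\lambda\tau N}.\tag{25}$$

Let $\nu$ be the centered Gaussian law with covariance $r_j^2\Sigma/100$. It is used only in the analysis. We have

$$\mathbb E_\nu\|\zeta\|_N\le r_j/10,\qquad\mathbb E_\nu\|J\zeta\|_N\le r_{j+1}/10.$$

Taylor's theorem and Gronwall's inequality give

$$\|\Psi(t_{j+1},\zeta)-\Psi(t_{j+1},0)-J\zeta\|_N\le C\int_{t_j}^{t_{j+1}}\|(J(t)\zeta)^2\|_N\,dt,$$

where the square is componentwise and $C$ depends only on $g,\varphi,\tau$. Under $\nu$, each coordinate of $J(t)\zeta$ is centered Gaussian with variance at most $Cr_j^2$. Thus, the right-hand side has expectation at most $Cr_j^2$. Choose $r_0$ so small that this is at most $r_{j+1}/10$. By Markov's inequality, the set

$$Z=\{\zeta:\ \|\zeta\|_N\le r_j,\ \|\Psi(t_{j+1},\zeta)-\Psi(t_{j+1},0)\|_N\le r_{j+1}/2\}$$

has $\nu(Z)\ge1-1/10-4/10=1/2$.

The actual error after the perturbation is Gaussian with covariance $r_j^2I$ and mean $d$, where $\|d\|_N\le r_j$. On $Z$, its density is at least $(2\pi r_j^2)^{-N/2}e^{-2N}$. The density of $\nu$ is at most $(2\pi r_j^2)^{-N/2}10^N(\det\Sigma)^{-1/2}$. By (25), the actual error lies in $Z$ with probability at least

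$$\tfrac12(10\sqrt2\,e^2)^{-N}e^{-\alpha\lambda\tau N}\ge e^{-6N-\alpha\lambda\tau N}\ge e^{-\alpha'\lambda\tau N}.$$

In that case, the error at $t_{j+1}$ is at most $r_{j+1}/2+r_m/2\le r_{j+1}$. This proves the claim.

Since $e^{-\lambda T}=r_m/r_0\ge re^{-\lambda\tau}$, all guesses and perturbations succeed with probability at least $c_r(r^{\alpha'}/C)^N$. On success, the error on $[t_j,t_{j+1}]$ is at most $Cr_j\le Cre^{\lambda|t|}$. By (24), $z(t)$ is then within $Cre^{\lambda|t|}$ of the sum of the latest query and $(0,u(t))$. This sum lies in $E$. For $t<-T$, we have $\|z(t)\|\le R\le(R/r_0)re^{\lambda|t|}$. Therefore,

$$\operatorname{dist}(z(t),E)\le Cre^{\lambda|t|}\qquad(t\le0).$$

Applying $\mathcal L$ and using $\lambda<1$ gives (9). □

## Appendix C: Proof of Proposition 5

We have $H_Y(0)=0$, $\nabla H_Y(0)=\int Y\,d\mu_k$, and $\|D^2H_Y\|\le C$. Hence there are a constant $c>0$, independent of $Y$, and a vector $w$ with $\|w\|\le1$ such that $H_Y(w)\ge2c$.

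Let $\Pi$ be the orthogonal projection onto the span of the values of $Y$ on a finite grid. Since $Y$ is bounded and Lipschitz, a grid with $d$ points, independent of $N$ and $Y$, ensures

$$\int\|Y-\Pi Y\|\,d|\mu_k|\le c\eta/3.$$

Also, $\sum_i\|\Pi G_i\|^2\le9Nd$. By (3) and Markov's inequality, all but $2\eta N$ rows satisfy

$$\int|\langle(I-\Pi)G_i,Y\rangle|\,d|\mu_k|\le c,\qquad\|\Pi G_i\|\le3\sqrt{d/\eta}.$$

For such a row, put $w_i=w-\Pi G_i$ and $h_i(s)=H_Y(G_i+sw_i)$. Because $\varphi$ is 1-Lipschitz,

$$h_i(1)=H_Y(w+(I-\Pi)G_i)\ge c.$$

The vectors $w_i$ are uniformly bounded. Thus, all $h_i$ are holomorphic and uniformly bounded on one fixed strip around $\mathbb R$.

By Montel's theorem, the holomorphic functions on this strip with this bound and with $|h(1)|\ge c$ form a compact family. None has an identically zero Taylor series at $0$. Therefore, there are $j_0\ge1$ and $\kappa'>0$ such that $\max_{j\le j_0}|h^{(j)}(0)|\ge\kappa'$ throughout the family. Since $|h_i^{(j)}(0)|\le\|D^jH_Y(G_i)\|\,\|w_i\|^j$, (13) follows. □

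## Appendix D: Proof of Proposition 6

Let $J=-I+gW$. By the circular law, $J$ has an eigenvalue with positive real part with probability tending to one. Assume this. Since $B$ is independent of $W$, almost surely $Ba$ lies outside the center-stable subspace $E^{cs}$ of $J$. Almost surely, $\dot w=Jw$ is also observable from each single coordinate. Indeed, each observability determinant is a polynomial in $W$ that is nonzero at a cyclic permutation matrix.

Choose $\rho>0$ small enough for the following two properties. First, by the center-stable manifold theorem [22], every unforced solution that stays in $\|x\|\le\rho$ for all future times lies on a manifold tangent to $E^{cs}$ at zero. Second, by observability and linearization, there is $\varepsilon>0$ such that every unforced solution starting on $\|x\|=\rho$ satisfies

$$\max_{0\le t\le1}|\varphi(x_i(t))|\ge\varepsilon\qquad(1\le i\le N).$$

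Here, $\rho$ and $\varepsilon$ may depend on the network.

Let $\theta\ge0$ be a triangular pulse supported on $[0,t_0]$. For small $t_0$,

$$b=\int_0^{t_0}e^{J(t_0-t)}Ba\,\theta(t)\,dt\notin E^{cs}.$$

For small $s>0$, the input $sa\theta$ belongs to $U$ and produces $x(t_0)=sb+O(s^2)$, which is off the center-stable manifold. Hence the solution reaches $\|x\|=\rho$ at a first time $t_s$. Continuous dependence gives $t_s\to\infty$ as $s\to0$.

Thus, each neuron has output of magnitude at least $\varepsilon$ at arbitrarily late times, under inputs that vanish after $t_0$. The zero input gives zero output. This contradicts (4) for every neuron. □
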